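\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A level-set proof of the small-gain theorem for incremental exponential stability on bounded invariant sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arkhis and Efimov showed that two time-varying systems with time-independent exponential Finsler Lyapunov functions, when coupled weakly enough, are incrementally exponentially stable on a compact connected forward invariant set. We give a short direct proof, which checks one sign on one compact level set. Their growth assumption on the gradients of the Lyapunov functions is not needed. For possibly smaller gains, the Euclidean version holds without convexity or connectedness of the set. Their weak global result, for globally Lipschitz systems with a Lyapunov function for ultimate boundedness, follows from the same estimate.
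\end{abstract}

\section{Introduction}
A system is incrementally exponentially stable (IES) if the distance between any two of its solutions decays exponentially, with uniform constants. Incremental stability can be certified on pairs of solutions \cite{angeli}, or on infinitesimal displacements $\delta z$ of a single solution $z$ \cite{ls}. The second approach leads to the Finsler Lyapunov functions $V(z,\delta z)$ of Forni and Sepulchre \cite{fs}.

Several results describe how such properties survive coupling. For contraction in a fixed norm, perturbations are handled by adding one-sided Lipschitz constants \cite{djb}. Feedback interconnections of autonomous systems on Riemannian manifolds are treated in \cite{spb}, and a small-gain theorem for incremental input-to-state stability is given in \cite{is}. Our subject is the theorem of Arkhis and Efimov \cite[Theorem 2]{ae}. It concerns two weakly coupled time-varying systems whose Finsler Lyapunov functions $V_1,V_2$ depend on the state and need not be homogeneous in the displacement.

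The proof in \cite{ae}, the only one known to us, shows that $V=V_1+V_2$ is an exponential Finsler Lyapunov function for the coupled system. This is an inequality for \emph{all} displacements, so every coupling term has to be dominated by $|\delta z|^2$. To this end, four gradient bounds are assumed, eight suprema are introduced, the cross terms are split by Young's inequality, and two coupled inequalities are imposed on the gains. The conclusion is then drawn from the main theorem of \cite{fs}.

Here we avoid proving that $V$ is a Lyapunov function for the coupled system. The displacement decays at rate $\lambda$ if $w=e^{\lambda(t-t_0)}\delta z$ stays bounded, and in the equation for $w$ the rate is just one more small parameter beside the gains. This equation is linear, so it suffices that $w$ cannot cross the single level $V=1$. Over a closed ball of states that level is compact, and continuity does the rest. No gradient bounds, splitting of cross terms, comparison lemma or contraction theorem are used in the proof of the main theorem.

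The ingredients are classical. The sum $V_1+V_2$ is taken from \cite{ae}. Checking a sign on the boundary of a set, and scaling that set when the dynamics are linear, are standard in set invariance theory \cite{blanchini}. The exponential weight is the usual device for prescribing a degree of stability \cite{am}. Passing from displacements to distances by transporting curves is the argument of \cite{ls,fs,wd}. Our contribution is to combine them into a shorter proof with one assumption fewer.

\textbf{Notation}
\begin{itemize}
\item $|\cdot|$ stands for the Euclidean norm and the induced matrix norm, and $B_R=\{z:|z|\le R\}$.
\item $J_h$ is the Jacobian of a map $h$ with respect to the state. The partial gradients of $V(z,w)$ are the row vectors $V_z$ and $V_w$.
\item A function $\gamma:[0,\infty)\to[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero, and of class $\mathcal K_\infty$ if it is also unbounded.
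\end{itemize}

\section{Preliminaries}
We study the system
\begin{equation}\label{sys}
\begin{aligned}
\dot x&=f_1(t,x)+\rho_1g_1(y),\\
\dot y&=f_2(t,y)+\rho_2g_2(x),
\end{aligned}
\end{equation}
with $x\in\R^n$, $y\in\R^m$ and gains $\rho_1,\rho_2>0$. The maps $f_i,g_i$ and their Jacobians are continuous. As in \cite{ae}, the system is taken to be forward complete. With $z=(x,y)$ it reads
\[
\dot z=f(t,z)=F(t,z)+Pg(z),
\]
where $F=(f_1,f_2)$, $g(z)=(g_1(y),g_2(x))$ and $P=\operatorname{diag}(\rho_1I_n,\rho_2I_m)$. Note that $|P|=\max(\rho_1,\rho_2)$.

Let $\phi_{t_0}(t,z_0)$ be the solution that equals $z_0$ at time $t_0$. The only result we import for the main theorem is differentiability with respect to initial data \cite[Ch.~V, Theorem 3.1]{hartman}: $\phi_{t_0}$ is $\mathcal C^1$, and $\Phi_{t_0}(t,z_0):=\partial\phi_{t_0}(t,z_0)/\partial z_0$ solves
\begin{equation}\label{var}
\dot\Phi=J_f\big(t,\phi_{t_0}(t,z_0)\big)\Phi,\qquad \Phi_{t_0}(t_0,z_0)=I.
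\end{equation}

\subsection{Incremental exponential stability}
A set $\mathcal D\subset\R^{n+m}$ is forward invariant if $\phi_{t_0}(t,\mathcal D)\subset\mathcal D$ whenever $t\ge t_0$.

\begin{definition}\cite{fs,ae}
System \eqref{sys} is \emph{IES} on a forward invariant set $\mathcal D$, for a distance $d$, if there are $K\ge1$ and $\lambda>0$ with
\begin{equation}\label{ies}
d\big(\phi_{t_0}(t,z_1),\phi_{t_0}(t,z_2)\big)\le Ke^{-\lambda(t-t_0)}d(z_1,z_2)
\end{equation}
for all $z_1,z_2\in\mathcal D$ and $t\ge t_0$. It is \emph{globally weakly IES} (WIES) if \eqref{ies} holds on $\R^{n+m}$, for the Euclidean distance, with $K$ replaced by $\gamma(1+|z_1|+|z_2|)$ for some $\gamma\in\mathcal K$.
\end{definition}

\begin{definition}\cite{fs,ae}
The \emph{Finsler distance} $d_{\mathcal D}(z_1,z_2)$ induced by $|\cdot|$ is the infimum of the lengths $\int_0^1|\theta'(s)|\,ds$ of the $\mathcal C^1$ curves $\theta:[0,1]\to\mathcal D$ from $z_1$ to $z_2$. It is $+\infty$ if there is no such curve.
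\end{definition}

Segments minimize length, so $d_{\mathcal D}(z_1,z_2)=|z_1-z_2|$ for convex $\mathcal D$.

\section{Problem statement}
The hypothesis on the isolated subsystems is Assumption 1 of \cite{ae}, where Finsler Lyapunov functions are $\mathcal C^1$ by definition.

\begin{assumption}\label{A}
For $i=1,2$ there are a $\mathcal C^1$ function $V_i(\xi,\delta\xi)$ and constants $\underline c_i,\bar c_i,\alpha_i>0$ such that, for all $t,\xi,\delta\xi$,
\begin{gather*}
\underline c_i|\delta\xi|^2\le V_i(\xi,\delta\xi)\le\bar c_i|\delta\xi|^2,\\
\frac{\partial V_i}{\partial\xi}f_i(t,\xi)+\frac{\partial V_i}{\partial\delta\xi}J_{f_i}(t,\xi)\,\delta\xi\le-\alpha_i|\delta\xi|^2 .
\end{gather*}
\end{assumption}

For $w=(w_1,w_2)\in\R^n\times\R^m$ put $V(z,w)=V_1(x,w_1)+V_2(y,w_2)$. With $\underline c=\min_i\underline c_i$, $\bar c=\max_i\bar c_i$ and $\alpha=\min_i\alpha_i$, addition gives
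\begin{gather}
\underline c|w|^2\le V(z,w)\le\bar c|w|^2,\label{sandwich}\\
V_zF+V_wJ_Fw\le-\alpha|w|^2.\label{decay}
\end{gather}
From now on, $K=\sqrt{\bar c/\underline c}\ge1$.

Assumption 2 of \cite{ae} requires in addition that
\begin{equation}\label{extra}
\Big|\frac{\partial V_i}{\partial\xi}\Big|\le\gamma_i(\xi)|\delta\xi|^2,\qquad
\Big|\frac{\partial V_i}{\partial\delta\xi}\Big|\le\zeta_i(\xi)|\delta\xi|
\end{equation}
for some continuous $\gamma_i,\zeta_i$. We do \emph{not} assume \eqref{extra}.

The statement to be proved, \cite[Theorem 2]{ae}, is that under Assumption \ref{A} and \eqref{extra}, sufficiently small gains make \eqref{sys} IES on a compact connected forward invariant set $\mathcal D$. The distance is $d_{\mathcal D}$, and it is the Euclidean one if $\mathcal D$ is convex. Since invariance itself depends on the gains, we give a threshold for the gains that depends on $\mathcal D$ only through the radius of a ball containing it. The proof in \cite{ae} has the same dependence.

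\section{Main results}
The following theorem contains \cite[Theorem 2]{ae}.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold. For every $R>0$ there is $\lambda=\lambda_R>0$ such that, for all $\rho_1,\rho_2\in(0,\lambda]$:
\begin{enumerate}
\item[(i)] if $\phi_{t_0}(t,z_0)\in B_R$ for all $t\in[t_0,t_1]$, then
\begin{equation}\label{key}
|\Phi_{t_0}(t_1,z_0)|\le Ke^{-\lambda(t_1-t_0)};
\end{equation}
\item[(ii)] system \eqref{sys} is IES for $d_{\mathcal D}$, with constants $K$ and $\lambda$, on every forward invariant set $\mathcal D\subset B_R$. In particular, it is IES for the Euclidean distance if $\mathcal D$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{sandwich}, the level set
\[
\Sigma=\{(z,w):\ z\in B_R,\ V(z,w)=1\}
\]
is compact, and $|w|^2\ge1/\bar c$ on it. The function
\[
H(z,w)=|V_z|\,|g(z)|+|V_w|\big(|J_g(z)|+1\big)|w|
\]
is continuous, so we can choose $\lambda>0$ with
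\begin{equation}\label{choice}
\lambda\max_\Sigma H<\alpha/\bar c.
\end{equation}

(i) Take any $w_0$ with $|w_0|^2<1/\bar c$, and on $[t_0,t_1]$ set
\[
z(t)=\phi_{t_0}(t,z_0),\qquad w(t)=e^{\lambda(t-t_0)}\Phi_{t_0}(t,z_0)w_0 .
\]
Then $\dot z=F+Pg$ and, by \eqref{var}, $\dot w=J_Fw+(PJ_g+\lambda I)w$. By \eqref{decay} and $|P|\le\lambda$, the function $v(t)=V(z(t),w(t))$ satisfies
\begin{equation}\label{vdot}
\begin{aligned}
\dot v&\le-\alpha|w|^2+V_zPg+V_w(PJ_g+\lambda I)w\\
&\le-\alpha|w|^2+\lambda H(z,w).
\end{aligned}
\end{equation}
Hence $\dot v<0$ whenever $v=1$, by \eqref{choice}. Since $v(t_0)<1$, at a first time with $v=1$ we would have $\dot v\ge0$. Thus $v<1$ throughout, and $|w(t_1)|^2<1/\underline c$. The linear map $w_0\mapsto w(t_1)$ therefore sends the open ball of radius $\bar c^{\,-1/2}$ into the ball of radius $\underline c^{\,-1/2}$. Its norm is then at most $K$, which is \eqref{key}.

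(ii) Let $\theta$ be a $\mathcal C^1$ curve in $\mathcal D$ from $z_1$ to $z_2$. By invariance, $s\mapsto\phi_{t_0}(t,\theta(s))$ is a $\mathcal C^1$ curve in $\mathcal D$ from $\phi_{t_0}(t,z_1)$ to $\phi_{t_0}(t,z_2)$. By (i), its speed is at most $Ke^{-\lambda(t-t_0)}|\theta'(s)|$. Integrating in $s$ and taking the infimum over $\theta$ gives \eqref{ies}.
\end{proof}

This completes the proof of the small-gain theorem. The rest of the section contains supplements.

\begin{remark}
No particular rate is claimed in \cite[Theorem 2]{ae}, but its proof allows every rate $\sigma\in(0,a/2)$, where $a=\alpha/\bar c$, once the gains are small enough. These rates also survive without \eqref{extra}. Let $M$ be the maximum of $H$ on the compact set $\{z\in B_R,\ V\le1\}$. Choose $T>0$ with $2K^2e^{-aT}\le e^{-2\sigma T}$, and then gains with $|P|M\le ae^{-aT}$. If the exponential weight is omitted from $w$, the computation \eqref{vdot} gives $\dot v\le-av+ae^{-aT}$ while $v\le1$. So $v$ again stays below $1$, and $v(t)\le2e^{-a(t-t_0)}$ for $t-t_0\le T$. Hence $|\Phi_{t_0}(t,z_0)|\le\sqrt2Ke^{-a(t-t_0)/2}$ for such $t$, and this is at most $e^{-\sigma T}$ at $t=t_0+T$. The chain rule over consecutive intervals of length $T$ yields (i), and so (ii), with constants $\sqrt2K$ and $\sigma$.
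\end{remark}

Because $K$ does not depend on $R$, the Euclidean statement needs no geometric condition on $\mathcal D$.

\begin{corollary}
Let Assumption \ref{A} hold, and let $R>0$, $\lambda=\lambda_{4KR}$ and $\rho_1,\rho_2\in(0,\lambda]$. Then \eqref{sys} is IES for the Euclidean distance, with constants $K$ and $\lambda$, on every forward invariant set $\mathcal D\subset B_R$.
\end{corollary}

\begin{proof}
Let $S\subset B_R$ be the segment joining $z_1,z_2\in\mathcal D$. The function $q(t)=\max_{z\in S}|\phi_{t_0}(t,z)|$ is continuous, and $q(t_0)\le R$. As long as $q\le4KR$ on $[t_0,t]$, we may integrate \eqref{key} along $S$ to get
\begin{equation}\label{seg}
|\phi_{t_0}(t,z)-\phi_{t_0}(t,z_1)|\le Ke^{-\lambda(t-t_0)}|z-z_1|
\end{equation}
for all $z\in S$. Since $\phi_{t_0}(t,z_1)\in B_R$, this gives $q(t)\le R+2KR\le3KR$. So $q$ never reaches $4KR$, and \eqref{seg} holds for all $t\ge t_0$. Take $z=z_2$.
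\end{proof}

Estimate \eqref{key} also gives the global result \cite[Theorem 3]{ae}, again without \eqref{extra}.

\begin{theorem}
Let Assumption \ref{A} hold. Given $\kappa_1,\kappa_2,\kappa_3\in\mathcal K_\infty$ and $\mu>0$, put $R=\kappa_1^{-1}(\kappa_2(\mu))$ and $\lambda=\lambda_R$, and let $\rho_1,\rho_2\in(0,\lambda]$. Suppose that $f$ is globally Lipschitz in $z$, with a constant $L$ independent of $t$. Suppose also that some $\mathcal C^1$ function $W$ satisfies
\begin{gather*}
\kappa_1(|z|)\le W(t,z)\le\kappa_2(|z|)\quad\text{for all }t,z,\\
\dot W(t,z)\le-\kappa_3(|z|)\quad\text{along \eqref{sys}, for }|z|\ge\mu .
\end{gather*}
Then \eqref{sys} is globally WIES with rate $\lambda$.
\end{theorem}

\begin{proof}
Wherever $W>\kappa_2(\mu)$, we have $|z|>\mu$ and $\dot W\le-\kappa_3(\mu)$. Put $T(r)=\kappa_2(r)/\kappa_3(\mu)$. A solution starting at $z_0\in B_r$ then satisfies $W\le\kappa_2(\mu)$, and so lies in $B_R$, from time $t_0+T(r)$ on. Up to that time, \eqref{var} and $|J_f|\le L$ give $|\Phi_{t_0}(t,z_0)|\le e^{L(t-t_0)}$. After it, \eqref{key} applies. By the chain rule,
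\[
|\Phi_{t_0}(t,z_0)|\le Ke^{(L+\lambda)T(r)}e^{-\lambda(t-t_0)}
\]
for all $z_0\in B_r$ and $t\ge t_0$. Integrate along the segment from $z_1$ to $z_2$, with $r=1+|z_1|+|z_2|$. This gives WIES with the class $\mathcal K$ function $\gamma(r)=Kre^{(L+\lambda)T(r)}$.
\end{proof}

\section{Example}
The following system shows that the threshold must in general depend on $R$, and that \eqref{choice} can be nearly sharp. Let $h(s)=s\ln(1+s^2)$ and consider
\[
\dot x=-x+\rho h(y),\qquad \dot y=-y+\rho h(x).
\]
It is forward complete, because $u=\ln(1+|z|^2)$ satisfies $\dot u\le2\rho u$. Take $V=|w|^2$, so that $\underline c=\bar c=1$ and $\alpha=2$. On $\Sigma$ we have $H=2(|J_g|+1)$, and $0\le h'(s)<2+\ln(1+R^2)$ for $|s|\le R$. Hence \eqref{choice} holds with
\[
\lambda_R=\frac1{3+\ln(1+R^2)} .
\]
Conversely, let $\rho\ge1/\ln(1+R^2/2)$ and $p=\sqrt{e^{1/\rho}-1}$. Then $(0,0)$ and $(p,p)$ are distinct equilibria in $B_R$. The segment between them is a compact convex invariant set on which IES fails. The ratio of the two bounds on $\rho$ tends to $1$ as $R\to\infty$.

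The subsystem $\dot x=-x$ also shows that a function satisfying Assumption \ref{A} need not satisfy \eqref{extra}. Let $\psi(s)=s/(1+s^2)$ and
\[
V_1(x,\delta x)=\big(2+\psi(x\,\delta x)\big)\,\delta x^2 .
\]
Both $|\psi(s)|$ and $|s\psi'(s)|$ are at most $1/2$. Therefore $\frac32\delta x^2\le V_1\le\frac52\delta x^2$ and, with $s=x\,\delta x$,
\[
\dot V_1=-2\big(2+\psi(s)+s\psi'(s)\big)\delta x^2\le-2\,\delta x^2 .
\]
However, $\frac{\partial V_1}{\partial x}(0,\delta x)=\delta x^3$, which violates \eqref{extra}.

\section{Conclusion}
Once the decay rate is treated as a small parameter, the small-gain theorem of Arkhis and Efimov reduces to a sign condition on one compact level set. Under Assumption \ref{A} alone, small enough gains give Euclidean IES on every forward invariant subset of a given ball. The argument uses the time independence of $V_i$ and $g_i$, as assumed in \cite{ae}. A time-dependent version would need a bound on $H$ that is uniform in time.

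\end{document}
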